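# The Exact Minimax Error Exponent for Aggregating Ranked Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised ensemble methods such as SUMMA summarize each base classifier by its AUROC and then form a weighted sum of ranks. An AUROC does not determine the distribution of the ranks, so it is unclear what this summary can guarantee. We determine the minimax error exponent for recovering all $N$ class labels from conditionally independent rankings with given AUROC. For proper classifiers, which include all those with a concave ROC curve, the answer is exact at every $N$ and every prevalence. The least favorable classifier is the ground state of Richardson's pairing Hamiltonian. For large $N$ the answer survives without properness, except when the two classes have exactly the same size. We also give a fast unsupervised algorithm that attains the minimax exponent and the sharp recovery threshold as $N$ grows. Weighted sums of ranks miss this threshold by an unbounded factor.

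## 1 Introduction

For independent binary votes, the value of a crowd is well understood. If voter $i$ is correct with probability $p_i$, the best rule is a weighted majority (Nitzan and Paroush, 1982), and its error decays exponentially (Berend and Kontorovich, 2015). Gao et al. (2016) showed that voter $i$ contributes exactly the factor $2\sqrt{p_i(1-p_i)}$ on the exponential scale. The $p_i$ can be estimated without labels (Dawid and Skene, 1979; Parisi et al., 2014).

Most classifiers produce more than a vote, because they rank the samples. Ahsen et al. (2018) showed that the moments of conditionally independent rankings reveal the prevalence and the area under each ROC curve (AUROC). Among the distributions compatible with these numbers they selected the one of maximum entropy, and obtained the weighted sum of ranks called SUMMA. Kim et al. (2021) identified this distribution with the Fermi–Dirac law and derived a refined weighted sum, FiDEL.

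Real classifiers need not have maximum entropy. We therefore keep the same information and ask for a guarantee. *Among all classifiers with a given AUROC, which one helps an ensemble least, and how reliably can the labels then be recovered?*

To our knowledge this question has not been studied. The exponents of Gao et al. (2016) are expressed through the full confusion matrices. Work on rank aggregation often fixes a parametric family, such as a power law or a Mallows model (Deng et al., 2014; Zhu et al., 2021). The minimax aggregation of Balsubramani and Freund (2015) constrains accuracies and does not use independence.

We show that:

i) for proper classifiers, the minimax exponent at every sample size is given by the top eigenvalue of one explicit matrix (Theorem 5), and it has a closed form up to $O(1/N)$ (Theorem 7);

ii) without properness, a ranking is worth only one vote when the classes have equal size, while for unequal sizes and large $N$ the exponent is unchanged (Theorem 8);

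iii) a two-step algorithm that is not told the AUROCs is asymptotically minimax (Theorem 12), whereas weighted sums of ranks can need arbitrarily many times more classifiers (Theorem 13).

## 2 Theory

### 2.1 Problem Setup

There are $N$ samples. An unknown set $S$ of $N_1$ samples is positive and the other $N_0$ are negative, where $N_0,N_1\ge1$ are known. Each of $M$ classifiers reports a bijection $\pi_i$ from the samples to $\{1,\dots,N\}$. A low rank $r_{ik}=\pi_i(k)$ suggests that sample $k$ is positive. Given $S$, the rankings are independent.

We call $T_i=\pi_i(S)$ the *pattern* of ranking $i$. It belongs to the family $\Omega$ of $N_1$-subsets of $\{1,\dots,N\}$. We abbreviate $C\cup\{r\}$ to $C+r$.

**Definition 1.** A *classifier* is a probability distribution $\mu$ on $\Omega$. It reports the ranking $\pi$ with probability
$$P_S^\mu(\pi)=\frac{\mu(\pi(S))}{N_0!\,N_1!}.$$
A function $f$ on $\Omega$ is *monotone* if $f(C+r)\ge f(C+s)$ whenever $r<s$ and $r,s\notin C$. A classifier is *proper* if $\mu$ is monotone.

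The formula for $P_S^\mu$ says only that samples are treated alike apart from their class. The main example is a *score-based* classifier, which draws independent scores from class densities $f_0,f_1$ and sorts them in ascending order. In that case
$$\mu(T)=N_0!\,N_1!\int_{z_1<\dots<z_N}\ \prod_{r\in T}f_1(z_r)\prod_{s\notin T}f_0(z_s)\,dz .$$
If the ROC curve is concave, then $f_1/f_0$ is nonincreasing, and comparing integrands shows that $\mu$ is proper. Mixtures of proper classifiers are proper. So is the maximum entropy law $\mu(T)\propto\exp(-\theta\sum_{r\in T}r)$ with $\theta\ge0$.

### 2.2 Performance Metric

Let
$$G(T)=\frac1{N_0N_1}\sum_{r\in T}(N+1-2r)\in[-1,1].$$
The mean rank outside $T$ exceeds the mean rank in $T$ by $\Delta=NG(T)/2$, and the empirical AUROC is $(1+G(T))/2$ (Ahsen et al., 2018). We call $E_\mu G=2\,\mathrm{AUROC}-1$ the *performance* of $\mu$. For $g_1,\dots,g_M\in(0,1)$, the minimax error is
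$$\mathcal R=\inf_{\hat S}\ \sup_{S,\mu_1,\dots,\mu_M}P(\hat S\ne S),$$
where each $\mu_i$ ranges over proper classifiers of performance at least $g_i$. We write $\mathcal R_{\rm all}$ when properness is not required.

We will sometimes *delete* a fixed set of samples, keeping at least one of each class, and rank the rest in their original order. The result is a classifier whose law depends only on $\mu$ and on the number deleted from each class. It has the same performance, because the AUROC is the probability that a given positive precedes a given negative.

### 2.3 Comparing Two Labelings

The *affinity* of two distributions is $\int\sqrt{dP\,dQ}$. It is multiplicative over independent observations, and it cannot decrease when information is discarded.

Call $|T\setminus T'|$ the distance between two sets of equal size. Let $K_d$ be the symmetric stochastic matrix on $\Omega$ that moves $T$ to a uniformly random set at distance $d$. Suppose that $S'$ is at distance $d$ from $S$. Under $P_S^\mu$, the pair $(\pi(S),\pi(S'))$ has law $\mu(T)K_d(T,T')$. Hence
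$$\text{the affinity of }P^\mu_S\text{ and }P^\mu_{S'}\text{ is }\ \langle\sqrt\mu,K_d\sqrt\mu\rangle.\tag{1}$$

The next lemma collects two standard tools. Part (a) is the Le Cam–Birgé method for convex hypotheses, in the form developed by Goldenshluger et al. (2015). Part (b) is the tilting argument used, for example, by Gao et al. (2016).

**Lemma 2.** *(a) If each $\mu_i$ lies in a known compact convex set $\mathcal P_i$, the minimax error is at most*
$$\binom N{N_1}\max_{d\ge1}\prod_{i=1}^M\max_{\mu\in\mathcal P_i}\langle\sqrt\mu,K_d\sqrt\mu\rangle.$$

*(b) Let $P_i,Q_i$ be mutually absolutely continuous distributions with affinity $b_i$ that are exchanged by an involution. Their products $P,Q$ satisfy*
$$\int\min(dP,dQ)\ge e^{-\sqrt V}\prod_i b_i,\qquad V=2\sum_i(1/b_i-1).$$

**Proof.** (a) For antisymmetric $L:\Omega^2\to\mathbb R$, put
$$\Phi_d(\mu,L)=\sum_{T,T'}\mu(T)K_d(T,T')e^{-L(T,T')}.$$
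Minimizing separately on each unordered pair gives $\inf_L\Phi_d=\langle\sqrt\mu,K_d\sqrt\mu\rangle$. The function $\Phi_d$ is continuous, linear in $\mu$ and convex in $L$. By the minimax theorem, some $L_{i,d}$ makes $\max_{\mathcal P_i}\Phi_d(\cdot,L_{i,d})$ arbitrarily close to $\max_{\mathcal P_i}\langle\sqrt\mu,K_d\sqrt\mu\rangle$.

Say that $S$ beats a set $S'$ at distance $d$ if $\sum_iL_{i,d}(\pi_i(S),\pi_i(S'))>0$. Output the set that beats all others, if there is one. By Markov's inequality, the true set fails to beat $S'$ with probability at most $\prod_i\Phi_d(\mu_i,L_{i,d})$. A union bound gives (a).

(b) Let $\xi_i=\frac12\log(dP_i/dQ_i)$. Under the distribution $\sqrt{dP_i\,dQ_i}/b_i$, the variable $\xi_i$ is symmetric and $E\cosh\xi_i=1/b_i$. Thus $E\xi_i^2\le2(1/b_i-1)$. Under the product of these distributions, $E|\sum_i\xi_i|\le\sqrt V$ and
$$\int\min(dP,dQ)=\Big(\prod_ib_i\Big)\,Ee^{-|\sum_i\xi_i|}.$$
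Jensen's inequality completes the proof. ∎

One expects neighboring labelings to be the hardest to tell apart. Section 2.6 shows that this can fail, but for proper classifiers it always holds.

**Lemma 3.** *If $f$ and $h$ are monotone, then $\langle f,K_dh\rangle$ is nonincreasing in $d$ for $0\le d\le\min(N_0,N_1)$.*

**Proof.** Let $d<\min(N_0,N_1)$. Choose an ordered pair of distinct ranks $(r,s)$ uniformly. From the remaining ranks choose a uniform pair $(C,C')$ of $(N_1-1)$-sets at distance $d$. Each of $(C+r,C'+r)$ and $(C+s,C'+s)$ is a uniform pair at distance $d$. Each of $(C+r,C'+s)$ and $(C+s,C'+r)$ is a uniform pair at distance $d+1$. Therefore
$$\frac2{|\Omega|}\langle f,(K_d-K_{d+1})h\rangle=E\big[(f(C+r)-f(C+s))\,(h(C'+r)-h(C'+s))\big].$$
Both factors are nonnegative when $r<s$, and both are nonpositive when $r>s$. ∎

### 2.4 The Least Favorable Classifier

Regard $G$ as a diagonal matrix, and define
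$$\lambda(t)=\lambda_{\max}(K_1+tG),\qquad \beta(g)=\inf_{t\ge0}\{\lambda(t)-tg\}.\tag{2}$$
Since $K_1$ is irreducible, the Perron–Frobenius theorem shows that $\lambda(t)$ is simple and has a positive unit eigenvector $\psi_t$.

**Lemma 4.** *Let $g\in(0,1)$. Every classifier of performance at least $g$ satisfies $\langle\sqrt\mu,K_1\sqrt\mu\rangle\le\beta(g)$. There is a $t>0$ for which $\mu=\psi_t^2$ has performance $g$ and attains equality. This classifier is proper.*

**Proof.** The inequality follows from $\langle\sqrt\mu,(K_1+tG)\sqrt\mu\rangle\le\lambda(t)$.

The performance $\langle\psi_t,G\psi_t\rangle$ is continuous in $t$ and vanishes at $t=0$. It tends to $1$ as $t\to\infty$, because $t\le\lambda(t)\le1+t\langle\psi_t,G\psi_t\rangle$. So it equals $g$ for some $t>0$. For this $t$ we have $\langle\psi_t,K_1\psi_t\rangle=\lambda(t)-tg\ge\beta(g)$, which gives equality.

For properness, let $W=N_0N_1K_1$ be the adjacency matrix of $\Omega$, and let $f$ be monotone. Take $r<s$ outside $C$, and let $\omega$ be the transposition of $r$ and $s$. Then
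$$Wf(C+r)-Wf(C+s)=\sum_{T'\text{ adjacent to }C+r}\big(f(T')-f(\omega T')\big).$$
A term can be negative only if $T'$ contains $s$ but not $r$. This forces $T'=C+s$, and that term equals $-(f(C+r)-f(C+s))$. Hence $W+I$ preserves monotone functions, and so does $K_1+I$.

Multiplication by $1+G$ preserves nonnegative monotone functions. The positive semidefinite matrix $(K_1+I)+t(G+I)$ therefore preserves them too. Its normalized powers, applied to a positive constant function, converge to $\psi_t$. Thus $\psi_t$ and $\psi_t^2$ are monotone. ∎

We can now state the main result.

**Theorem 5.** *For all $N_0,N_1,M\ge1$ and all $g_1,\dots,g_M\in(0,1)$,*
$$\frac12e^{-\sqrt V}\prod_{i=1}^M\beta(g_i)\ \le\ \mathcal R\ \le\ \binom N{N_1}\prod_{i=1}^M\beta(g_i),\qquad V=2\sum_{i=1}^M\Big(\frac1{\beta(g_i)}-1\Big).\tag{3}$$
*The lower bound holds even for rules that know the distributions $\mu_i$.*

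**Proof.** The proper classifiers of performance at least $g_i$ form a compact convex set. For each of them $\sqrt\mu$ is monotone, so Lemmas 3 and 4 give $\langle\sqrt\mu,K_d\sqrt\mu\rangle\le\beta(g_i)$ for all $d\ge1$. Lemma 2(a) gives the upper bound.

For the lower bound, take the classifiers of Lemma 4 and two labelings at distance one. Transposing the two disputed samples exchanges the two distributions of each ranking. By (1) their affinity is $\beta(g_i)$. The two error probabilities of any rule sum to at least $\int\min(dP,dQ)$, so Lemma 2(b) applies. ∎

Write $\mathcal I=\sum_i\log(1/\beta(g_i))$. For fixed $N$ and performances bounded away from $1$, we have $V=O(\mathcal I)$, and therefore
$$-\log\mathcal R=\mathcal I+O(1+\sqrt{\mathcal I}).$$
For $N=2$ a ranking is a vote, and $\lambda(t)=\sqrt{1+t^2}$. This recovers the classical factor $\beta(g)=\sqrt{1-g^2}=2\sqrt{p(1-p)}$, with $p=(1+g)/2$.

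The matrix in (2) is familiar in physics. Think of the ranks as equally spaced energy levels, and of $T$ as the set of levels occupied by pairs. Then $-G$ is, up to scale and shift, the energy of the occupied levels, and $K_1$ moves one pair to an empty level. So $-(K_1+tG)$ is, again up to scale and shift, the reduced BCS pairing Hamiltonian solved by Richardson (1963). Maximum entropy leads to a free Fermi gas, whereas the worst case leads to the ground state of a superconductor. Our proofs do not use Richardson's solution.

With a single positive sample, the rule is a shifted version of the rank product statistic of Breitling et al. (2004).

**Corollary 6.** *If $N_1=1$, there are shifts $c_i>-1$, depending only on $N$ and $g_i$, such that selecting the sample $k$ that minimizes $\prod_i(r_{ik}+c_i)$ has error at most $(N-1)\prod_i\beta(g_i)$.*

**Proof.** Here $N_0K_1+I$ is the all-ones matrix and $G$ is affine in the rank. The eigenvalue equation therefore gives $\psi(r)\propto1/(r+c_i)$ for the vector $\psi$ of Lemma 4, with $c_i>-1$ by positivity. In the proof of Lemma 2(a), take $L(T,T')=\log(\psi(T)/\psi(T'))$. Then $\Phi_1(\mu,L)=\lambda(t)-tE_\mu G\le\beta(g_i)$. ∎

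### 2.5 A Closed Form for Many Samples

For $g\in[-1,1]$, let
$$\beta_\infty(g)=\inf_{x>0}x(\coth x-g).$$
This function is concave and nonincreasing. It equals $1$ for $g\le0$ and $0$ at $g=1$. Since $x\coth x$ is strictly convex, for $g\in(0,1)$ there is a unique minimizer $x=x(g)$, and
$$g=\coth x-\frac{x}{\sinh^2x},\qquad \beta_\infty(g)=\Big(\frac x{\sinh x}\Big)^2.\tag{4}$$
We set $x(g)=0$ for $g\le0$, and $x(1)=\infty$.

**Theorem 7.** *Let $m=\max(N_0,N_1)$. For every $t>0$,*
$$t\coth t\ \le\ \lambda(t)\ \le\ t\coth t+\frac{t\coth t-1}m .$$
*Consequently $0\le\beta(g)-\beta_\infty(g)\le(x\coth x-1)/m$, where $x=x(g)$.*

**Proof.** Let $Y$ be uniform on $[e^{-x},e^x]$. Define the *reciprocal classifier* by giving negatives scores distributed as $Y$ and positives scores distributed as $1/Y$. Its likelihood ratio at score $y$ is $y^{-2}$, so it is proper. The affinity of its two score distributions is $E[1/Y]=x/\sinh x$. Its performance is $(\cosh x-E[1/Y])/\sinh x$, which is the $g$ of (4).

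Under two neighboring labelings the score vectors have affinity $(x/\sinh x)^2$, and passing to ranks cannot lower it. By (1),
$$\lambda(x)\ge(x/\sinh x)^2+xg=x\coth x.$$

For the upper bound, we may assume $m=N_0$, by exchanging the classes and reversing the ranks. The number $\lambda(t)$ is the maximum, over all classifiers, of the affinity for neighboring labelings $S,S'$ plus $t$ times the performance. Deleting $S\cap S'$ cannot decrease this sum, so it suffices to treat $N_1=1$.

In that case the numbers $u_r=\frac m{m+1}G(r)$ are the midpoints of $m+1$ equal subintervals of $[-1,1]$. By convexity,
$$\sum_r\frac1{\coth t-u_r}\le\frac{m+1}2\int_{-1}^1\frac{du}{\coth t-u}=(m+1)t .$$
For a unit vector $\psi$, the Cauchy–Schwarz inequality now gives
$$m\langle\psi,K_1\psi\rangle+1=\Big(\sum_r\psi_r\Big)^2\le(m+1)t\sum_r\psi_r^2(\coth t-u_r)=(m+1)t\coth t-mt\langle\psi,G\psi\rangle .$$
Rearranging proves the bound. The last assertion follows from (2). ∎

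The reciprocal classifier has the ROC curve of the logistic shift model. The limiting extremal problem is classical geometry. The affinity is the Minkowski length of the ROC curve (Bodor and Koniorczyk, 2016), and hyperbolas are extremal in the Lorentzian isoperimetric inequality (Bahn and Ehrlich, 1999).

### 2.6 Classifiers That Are Not Proper

Without properness, the exponent can change sharply when one sample is added.

**Theorem 8.** *(a) If $N_0=N_1$, then $\mathcal R_{\rm all}$ satisfies (3) with $\beta(g)$ replaced by $\sqrt{1-g^2}$.*

*(b) For every compact interval in $(0,1)$ there is an $N^*$ with the following property. If $N\ge N^*$, $N_0\ne N_1$, and all $g_i$ lie in the interval, then $\mathcal R_{\rm all}$ satisfies (3) as it stands.*

**Proof.** (a) Given $S\ne S'$, delete all samples except one in $S\setminus S'$ and one in $S'\setminus S$. The case $N=2$ bounds every affinity by $\sqrt{1-g^2}$. For equality, take $S'=S^c$ and a classifier whose pattern is perfect with probability $(1+g)/2$ and completely reversed otherwise. Lemma 2 gives both bounds.

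(b) The lower bound follows from $\mathcal R_{\rm all}\ge\mathcal R$. By Lemma 2(a), Lemma 4 and Theorem 7, it remains to bound the affinity by $\beta_\infty(g)$ when $S'$ is at distance $d\ge2$ from $S$.

Put $x=x(g)$, $c=\coth x$ and $D_\pm=(cI\mp G)^{-1}$. We will delete samples, and show that the matrix $K$ that appears in (1) for the reduced problem satisfies
$$\|D_+^{1/2}KD_+^{1/2}\|\le x.\tag{5}$$
This bounds the affinity by $x\,E(c-G)\le x(c-g)=\beta_\infty(g)$. All limits below are uniform for $x$ in a compact subset of $(0,\infty)$. By symmetry assume $N_1<N_0$.

*Case 1: $d<N/4$.* Keep two samples of $S\setminus S'$, two of $S'\setminus S$, and all samples outside $S\cup S'$. This leaves two positives and $m=N_0-d+2>N/4$ negatives, with $K=K_2$. Every entry of $K$ lies between $0$ and $1/\binom m2$. Hence
$$\|D_+^{1/2}KD_+^{1/2}\|\le\binom m2^{-1}\sum_T\frac1{c-G(T)}\ \longrightarrow\ E\frac1{c-(U+U')/2},$$
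where $U,U'$ are independent and uniform on $[-1,1]$. By strict convexity the limit is less than $E[1/(c-U)]=x$. The gap is continuous in $x$, so (5) holds for large $N$.

*Case 2: $d\ge N/4$.* Keep the symmetric difference of $S$ and $S'$, and one sample outside $S\cup S'$. Such a sample exists because $N_0>N_1\ge d$. This leaves $d$ positives and $d+1$ negatives, and $K$ moves $T$ to a uniformly random disjoint set.

Two such moves return to $T$ with probability $1/(d+1)$, and otherwise reach a uniform neighbor. Thus $K^2=(dK_1+I)/(d+1)$. Theorem 7, together with reversal of the ranks, gives
$$K^2\preceq x(cI\mp G)+o(1)I,\qquad\text{so}\qquad\|KD_\pm K\|=\|D_\pm^{1/2}K^2D_\pm^{1/2}\|\le x+o(1).$$
Disjoint sets $T,T'$ omit only one rank, so $|G(T)+G(T')|\le2/(d+1)$. Hence $D_+(T')\le(1+o(1))D_-(T)$, and entry by entry
$$0\le D_+^{1/2}KD_+^{1/2}\le(1+o(1))(D_+D_-)^{1/2}K .$$
Since $D_+D_-=(D_++D_-)/(2c)$, we obtain
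$$\|D_+^{1/2}KD_+^{1/2}\|^2\le\frac{1+o(1)}{2c}\|K(D_++D_-)K\|\le x\tanh x+o(1).$$
As $\tanh x<x$, this proves (5) for large $N$. ∎

## 3 Methods for Attaining the Minimax Exponent

The rule behind Theorem 5 compares all labelings and needs the $g_i$. Its prefactor is also exponential in $N$. We now remove these three drawbacks for large $N$. Throughout this section,
$$\Lambda=N_0N_1\prod_{i=1}^M\beta_\infty(g_i).$$

### 3.1 An Inverse Hyperbolic Sine Score

For $x\ge0$, let $y_x(r)$ be the positive solution of
$$N_0y-\frac{N_1}y=w_x(r),\qquad w_x(r)=(N_0-N_1)\cosh x+(2r-N-1)\sinh x .$$
Explicitly,
$$\log y_x(r)=\frac12\log\frac{N_1}{N_0}+\operatorname{arsinh}\frac{w_x(r)}{2\sqrt{N_0N_1}} .$$
The *arsinh rule* with parameters $x_1,\dots,x_M$ declares positive the $N_1$ samples with the smallest values of $\sum_i\log y_{x_i}(r_{ik})$.

For small $g$ we have $\log y_{x(g)}(r)=\frac{3g}N\big(r-\frac{N+1}2\big)+O(g^2)$. The SUMMA score is thus the first-order approximation to this score for weak classifiers.

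**Lemma 9.** *Let $\ell_x(G)=\frac12\big(\frac x{\sinh x}+\cosh x-G\sinh x\big)$, with $\ell_0=1$. For a positive sample $a$, a negative sample $b$ and any classifier,*
$$E\Big[\frac{y_x(\pi(a))}{y_x(\pi(b))}\ \Big|\ \pi(S)=T\Big]\le\ell_x(G(T))^2,\qquad \ell_x(G(T))>0 .$$
*Moreover, $\ell_{x(g)}(g)^2=\beta_\infty(g)$ for $g<1$.*

**Proof.** The case $x=0$ is trivial, so let $x>0$. Given $T$, the two ranks are independent, and uniform on $T$ and on its complement. The expectation is therefore the product of the two averages on the left of
$$\frac1{N_1}\sum_{r\in T}y_x(r)+\frac1{N_0}\sum_{s\notin T}\frac1{y_x(s)}=\frac1{N_0}\sum_{r=1}^N\frac1{y_x(r)}+\frac1{N_0N_1}\sum_{r\in T}w_x(r).$$
The last term equals $(1-N_1/N_0)\cosh x-G(T)\sinh x$.

The function $1/y_x=\big(\sqrt{w_x^2+4N_0N_1}-w_x\big)/(2N_1)$ is convex in $r$. As $r$ runs from $\frac12$ to $N+\frac12$, the value $y_x(r)$ runs from $e^{-x}$ to $e^x$. Therefore
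$$\sum_{r=1}^N\frac1{y_x(r)}\le\int_{1/2}^{N+1/2}\frac{dr}{y_x(r)}=\int_{e^{-x}}^{e^x}\frac{N_0y^{-1}+N_1y^{-3}}{2\sinh x}\,dy=\frac{N_0x}{\sinh x}+N_1\cosh x .$$
The two positive averages thus sum to at most $2\ell_x(G(T))$, so their product is at most $\ell_x(G(T))^2$. The last assertion follows from (4). ∎

**Theorem 10.** *For all $N_0,N_1,M$, and all classifiers of performance at least $g_i$, proper or not, the arsinh rule with $x_i=x(g_i)$ has error at most $\sqrt\Lambda$.*

**Proof.** An error requires a positive $a$ and a negative $b$ with $\prod_iy_{x_i}(r_{ia})/y_{x_i}(r_{ib})\ge1$. Given the patterns, Markov's inequality and Lemma 9 bound its probability by
$$\min\Big\{1,\ N_0N_1\prod_i\ell_{x_i}(G(T_i))^2\Big\}\le\sqrt{N_0N_1}\prod_i\ell_{x_i}(G(T_i)).$$
The patterns are independent and $\ell_x$ is affine and decreasing. Taking expectations gives the result. ∎

### 3.2 An Unsupervised Two-Step Algorithm

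The square root in Theorem 10 disappears if each parameter is fitted to the AUROC that the ranking actually realizes. We use an initial estimate followed by one refinement, a scheme analyzed for categorical votes by Gao et al. (2016).

**Algorithm 1.** The inputs are the rankings, $N_1$, and a cap $X$.

1. Let $\tilde S$ be the $N_1$ samples with the smallest rank sums $\sum_ir_{ik}$.
2. Set $\hat g_i=G(\pi_i(\tilde S))$, and apply the arsinh rule with $\hat x_i=\min\{x(\hat g_i),X\}$.

The cost is $O(MN+N\log N)$ operations and $M$ evaluations of $x(\cdot)$. The analysis uses the fact that a proper classifier is rarely much worse than random. Let $G_-=\max(-G,0)$ and $\kappa=N/(N_0N_1)$.

**Lemma 11.** *Every proper classifier satisfies $E_\mu G_-^2\le2\kappa$.*

**Proof.** One step of $K_1$ changes $G$ by at most $2\kappa$ in absolute value, and by $-\kappa G$ on average. The derivative of $G\mapsto G_-^2$ is $-2G_-$, which is $2$-Lipschitz. Hence
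$$K_1(G_-^2)-G_-^2\le-2\kappa G_-^2+4\kappa^2 .$$
Both $\mu$ and $-G_-^2$ are monotone. Lemma 3, comparing $d=0$ with $d=1$, shows that the left side has nonnegative mean under $\mu$. ∎

**Theorem 12.** *Fix $\rho_0\in(0,\frac12]$, $g_+\in(0,1)$ and $\eta>0$. There are $X$ and $n^*$ such that the following hold whenever $M,N\ge n^*$, $\min(N_0,N_1)\ge\rho_0N$, and all $g_i\in(0,g_+]$.*

*(a) For all proper classifiers of performance at least $g_i$, Algorithm 1 has error at most $e^{\eta M}\Lambda$.*

*(b) $\mathcal R\ge\big(1-\exp(-e^{-\eta M}\sqrt\Lambda)\big)^2$. This holds even for known score-based classifiers whose scores are observed.*

**Proof.** (a) Put $\gamma=\eta/4$ and $\beta_0=\beta_\infty(g_+)$. Choose $X$ with $(X/\sinh X)^2\le\gamma\beta_0$. Choose $t>0$ with $e^{-t}\le\gamma\beta_0/2$, and set $\delta=\gamma/t$. Write $G_i=G(T_i)$ and $\bar G=\frac1M\sum_iG_i$.

*Step 1: the patterns are informative.* On $[-1,1]$, convexity gives $e^{-tG}\le1-(1-e^{-t})G+e^tG_-$. Also $1-g\le\beta_\infty(g)$ on $[0,1]$, by concavity. For large $N$, Lemma 11 therefore gives
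$$Ee^{-tG_i}\le1-g_i+e^{-t}+e^t\sqrt{2\kappa}\le(1+\gamma)\beta_\infty(g_i).$$
By Markov's inequality, $P(\bar G<\delta)\le e^{2\gamma M}\Lambda$.

*Step 2: the first estimate is close.* Condition on patterns with $\bar G\ge\delta$, and let $S'$ be at distance $d$ from $S$. The difference
$$\sum_i\Big(\sum_{k\in S'\setminus S}r_{ik}-\sum_{k\in S\setminus S'}r_{ik}\Big)$$
has mean $MdN\bar G/2$. It is built from $2M$ independent draws, each of $d$ ranks without replacement. Hoeffding's bound on the moment generating function applies to such draws (Hoeffding, 1963, Theorem 4). So the difference is nonpositive with probability at most $e^{-Md\delta^2/4}$. For any fixed $\zeta>0$ and large $M,N$, the conditional probability that $|S\setminus\tilde S|\ge\zeta N$ is thus at most
$$2^Ne^{-\zeta\delta^2MN/4}\le\beta_0^M\le\Lambda .$$

*Step 3: refinement.* Let $x_i=\min\{x(G_i),X\}$, which depends only on the pattern $T_i$. If $|S\setminus\tilde S|<\zeta N$, then $|\hat g_i-G_i|\le2\kappa\zeta N\le2\zeta/\rho_0^2$.

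The score $\log y_{\min\{x(g),X\}}(r)$ is a continuous function of $\big(g,\ N_1/N,\ (2r-N-1)/N\big)$ on a compact set. We may therefore fix $\zeta$, independently of $M$ and $N$, so that $|\log y_{\hat x_i}(r)-\log y_{x_i}(r)|\le\gamma$ for all $i,r$ on this event. An error then requires a positive $a$ and a negative $b$ with
$$\prod_i\frac{y_{x_i}(r_{ia})}{y_{x_i}(r_{ib})}\ge e^{-2\gamma M}.$$
By Lemma 9, the unconditional probability that such a pair exists is at most $N_0N_1e^{2\gamma M}\prod_iE\,\ell_{x_i}(G_i)^2$.

If $x_i<X$, then $\ell_{x_i}(G_i)^2=\beta_\infty(G_i)$. If $x_i=X$, then $\ell_{x_i}(G_i)\le X/\sinh X$, because $\ell_X$ is decreasing. Since $\beta_\infty$ is concave and nonincreasing,
$$E\,\ell_{x_i}(G_i)^2\le\beta_\infty(g_i)+\gamma\beta_0\le(1+\gamma)\beta_\infty(g_i).$$
The three steps together bound the error by $3e^{3\gamma M}\Lambda$, which is at most $e^{\eta M}\Lambda$ for large $M$.

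(b) Use the reciprocal classifiers with parameters $x(g_i)$, reveal their scores, and let $S$ be uniform. The Bayes rule selects the $N_1$ samples with the largest log-likelihood ratios. It errs if some positive sample has a log-likelihood ratio below zero and some negative sample has one above zero.

These events are independent across samples. The involution $y\mapsto1/y$ exchanges the two classes, so they have a common probability $p$. Lemma 2(b) gives
$$p\ge\tfrac12e^{-O(\sqrt M)}\prod_i\sqrt{\beta_\infty(g_i)}.$$
The error is at least $(1-e^{-pN_0})(1-e^{-pN_1})$, and $p\min(N_0,N_1)\ge e^{-\eta M}\sqrt\Lambda$ for large $M$. ∎

No relation between $M$ and $N$ is required. When $\Lambda\le1$, the theorem gives $\mathcal R=\Lambda e^{o(M)}$ as $M,N\to\infty$. For a common performance $g$, it gives a sharp threshold at
$$M^*=\frac{\log(N_0N_1)}{\log(1/\beta_\infty(g))}.\tag{6}$$
For any fixed $\alpha\in(0,1)$, Algorithm 1 with a suitable cap has error tending to $0$ given $(1+\alpha)M^*$ classifiers. Given $(1-\alpha)M^*$ classifiers, the worst-case error of every rule tends to $1$.

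### 3.3 Weighted Sums of Ranks

Let the common AUROC be $1-\varepsilon$. By (4), $\beta_\infty\sim\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$, so $M^*$ has order $\log N/\log(1/\varepsilon)$. Weighted sums of ranks need at least order $\log N/\log\log(1/\varepsilon)$ classifiers, even if their weights are chosen with the labels in hand.

**Theorem 13.** *Fix $\rho_0\in(0,\frac12]$ and $\varepsilon\in(0,\frac14]$, and let $J=\lceil\log(1/\varepsilon)\rceil$. Let $N\to\infty$ with $\min(N_0,N_1)\ge\rho_0N$ and*
$$M\le\frac{\log N}{2\log(8eJ/\rho_0)}.$$
*There are score-based classifiers with concave ROC curves and AUROC $1-\varepsilon$ for which the following holds with probability tending to one. No $v\in\mathbb R^M$ gives every positive sample a smaller value of $\sum_iv_ir_{ik}$ than every negative sample.*

**Proof.** Let $u=(1-2\varepsilon)N_1/N$ and $\tau=\rho_0/(8J)$. Negative scores are uniform on $[u,1]$. Positive scores are uniform on $[0,u]$ with probability $1-2\varepsilon$, and uniform on $[u,1]$ otherwise. The ROC curve is concave with area $1-\varepsilon$, and the pooled score distribution is uniform on $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each class and each classifier, every $r_{ik}/N$ is within $\tau$ of the corresponding score with probability tending to one.

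Let $B\subseteq\{1,\dots,M\}$ have size at most $\lceil M/J\rceil$. Say that a positive sample has *type $B$* if its scores lie in $[\frac{1+u}2,1]$ for $i\in B$, and in $[u-\tau,u)$ for $i\notin B$. This has probability at least
$$\varepsilon^{M/J+1}\tau^M\ge\varepsilon(\tau/e)^M\ge\varepsilon N^{-1/2}.$$
There are at most $2^M\le N$ types, so all of them occur with probability tending to one. Likewise, some negative sample $b$ has all its scores in $[u,u+\tau]$.

Given $v$, split $\{i:v_i>0\}$ into $J$ possibly empty blocks of size at most $\lceil M/J\rceil$. For each block take a positive sample of that type. If $v_i>0$, the average $i$th score of these $J$ samples is at least $u-\tau+\frac{1-u}{2J}\ge u+3\tau$, so their average rank is at least $r_{ib}$. If $v_i\le0$, all their ranks are below $r_{ib}$. Their average weighted sum is therefore at least that of $b$, and so is the weighted sum of one of them. ∎

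The theorem applies to SUMMA, to FiDEL and to the unweighted mean rank.

## 4 Numerical Examples

Table 1 evaluates the formulas for $N_0=N_1=500$. By Theorem 7, the exact factor $\beta$ exceeds $\beta_\infty$ by less than $0.005$ in every row. The last column is the number of classifiers for which Theorem 10 guarantees that all 1000 labels are correct with probability at least $0.95$.

| $x$ | AUROC | $\beta_\infty$ | $\sqrt{1-g^2}$ | Sufficient $M$ |
|---|---|---|---|---|
| 0.5 | 0.661 | 0.921 | 0.947 | 223 |
| 1 | 0.794 | 0.724 | 0.808 | 58 |
| 1.5 | 0.887 | 0.496 | 0.633 | 27 |
| 2 | 0.943 | 0.304 | 0.465 | 16 |
| 3 | 0.988 | 0.090 | 0.222 | 8 |

*Table 1: Error factor per classifier, for a ranking and for a single vote.*

The third and fourth columns also show the size of the jump in Theorem 8. The ratio of the two exponents tends to $3/2$ as $g\to0$ and to $2$ as $g\to1$.

## 5 Conclusions

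We determined what an AUROC guarantees about a member of a conditionally independent ensemble. On the exponential scale, a proper classifier of performance $g$ multiplies the minimax error by the factor $\beta(g)$ of (2). For many samples this factor tends to $(x/\sinh x)^2$, and Algorithm 1 attains it without labels.

Ahsen et al. (2018) asked for a condition under which one may stop adding classifiers. Theorem 10 supplies a distribution-free one: stop when $\sqrt\Lambda$ falls below the tolerated error. By (6), no condition based on the AUROCs alone can use asymptotically fewer classifiers.

Three questions remain. We assumed that $N_1$ is known, and we do not know the exact exponent at fixed $N$ when it is not. We do not claim that the least favorable classifier is score-based, so for the score-based proper class our bounds locate the factor only between $\beta_\infty$ and $\beta$, a gap of $O(1/N)$. Finally, Theorem 8(b) is proved for large $N$, and we do not know whether it holds for all unequal class sizes.
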